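# Noncommutative Rank and the Size of Linearization Templates for Square Rational Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many pencils used for rational approximations of nonlinear eigenvalue problems are templates, that is, fixed formulas into which the data are inserted. We determine how far a template can be trimmed. Let $\mathcal R$ be a finite-dimensional linear space of complex $n\times n$ rational matrices that contains all pencils. Consider pencils that depend polynomially on $R\in\mathcal R$ and reproduce the elementary divisors of every regular $R$ in a fixed infinite set free of poles. We prove that their least size is $n$ plus the sum of the noncommutative ranks of the local Hankel spaces of $\mathcal R$, and that a block full rank pencil attains it. Wherever the noncommutative rank exceeds the ordinary rank, every such template has a spurious eigenvalue, whatever its size. For spaces of symmetric rational matrices, finding the least size of a symmetric template is NP-hard. As an application, we find the least size of a template for AAA approximations with generic weights, and we decide when a template can also recover their poles.

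**AMS classification:** 15A22, 15A54, 15A86, 65F15, 93B20

## 1. Introduction

A common way to solve a nonlinear eigenvalue problem (NLEP) is to approximate it by a rational matrix $R(\lambda)$ and then to replace $R(\lambda)$ by a pencil with the same eigenvalues, called a linearization. The cost of the computation depends on the size of this pencil.

There are two kinds of constructions. Those of the first kind are adapted to one matrix and rely on rank decisions. Examples are the pencils built from minimal realizations [19] and the strongly minimal linearizations of [8], whose sizes are given by ranks of Hankel matrices. The least size of a linearization of one matrix polynomial is determined in [3].

Constructions of the second kind are *templates*: one formula serves a whole linear space of matrices. Companion forms [4] and CORK pencils [20] are of this kind. So are the pencils of Lietaert, Pérez, Vandereycken and Meerbergen [14] for the approximants produced by the AAA algorithm [15], and their trimmed versions for coefficients of low rank.

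Dopico, Marcaida, Quintana and Van Dooren [7] introduced block full rank linearizations and used them to analyse the pencils of [14]. These pencils are always linearizations away from the poles. At the poles, [7, Theorem 4.8] gives sufficient conditions, which exclude both shared poles and singular coefficient pencils. At infinity they are in general not linearizations [7, Remark 4.10]. This suggests a question that does not seem to have been considered. How small can a template be, and which of its failures at the poles can be repaired by a better template?

The main contribution of this paper is an exact answer for every finite-dimensional space $\mathcal R$ of complex $n\times n$ rational matrices that contains all pencils. A template is required to depend polynomially on $R$, and to reproduce the elementary divisors of every regular $R\in\mathcal R$ in a fixed infinite set $\Omega$ without poles. We prove that the least size is

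$$
n+\sum_{\mu\in\mathbb C\cup\{\infty\}}\operatorname{ncrk}H_\mu(\mathcal R).
$$

Here $H_\mu(\mathcal R)$ is the space of block Hankel matrices of the principal parts at $\mu$, with $\lambda R(1/\lambda)$ at $0$ used for $\mu=\infty$, and $\operatorname{ncrk}$ is the noncommutative rank. In particular, the answer does not depend on $\Omega$.

The minimum is attained by a block full rank pencil that depends affinely on $R$. This pencil is also optimal at the poles: if any template linearizes a regular $R$ at a point, then this one does. In contrast, we show that minimizing the size of a symmetric template contains the vertex cover problem.

A second contribution concerns AAA approximations with generic weights. For at most two nonlinear functions, there is a template that recovers all zeros and poles for generic data. For three functions with shared poles there may be none. For shared poles we also give an explicit pencil that is trimmed from both sides. It has the least possible size when the matrices multiplying the nonlinear functions are constant.

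The closest earlier result known to us belongs to the theory of systems over rings. Rouchaleau and Sontag [17] showed that a transfer function depending polynomially on at most two parameters has a realization, polynomial in those parameters, whose order is the Hankel rank. They also showed that this can fail for more parameters. For the linear families above we obtain the exact minimum, and our lower bound does not prescribe the transfer function of the pencil.

We use the description of the noncommutative rank by Fortin and Reutenauer [9] and the theorem of Frobenius on determinant preservers [10]. The two-sided denominators in our proofs are closely related to Hirai's duality theorem for the degree of the Dieudonné determinant [11], although we do not use that theorem.

Section 2 collects preliminaries. Section 3 contains the construction, the lower bound and the symmetric case. Section 4 treats AAA approximations, and Section 5 gives the conclusions.

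## 2. Preliminaries

A pencil is a matrix polynomial of degree at most one. A square rational matrix is *regular* if its determinant is not identically zero. We write $\operatorname{nrank}$ for the rank over $\mathbb C(\lambda)$, $\operatorname{ord}_\mu$ for the order of vanishing at $\mu$, and $\mathcal O_\mu$ for the ring of rational functions defined at $\mu$. We put $\operatorname{rev}_1R(\lambda)=\lambda R(1/\lambda)$.

A polynomial system matrix

$$
P(\lambda)=\begin{bmatrix}A(\lambda)&B(\lambda)\\-C(\lambda)&D(\lambda)\end{bmatrix}
$$

has a regular, possibly empty, *state matrix* $A$ and the *transfer function* $D+CA^{-1}B$. It is *minimal* at $\mu$ if $[A\ \ B]$ and $[A^T\ \ C^T]$ have full row rank at $\mu$.

Following [6], a linear $P$ is a *linearization of $R$ in $\Omega\subseteq\mathbb C$* if it is minimal in $\Omega$ and its transfer function is $R_1\operatorname{diag}(R,I)R_2$, with $R_1,R_2$ defined and invertible in $\Omega$. It is a linearization *at $\infty$ of grade $1$* if $\operatorname{rev}_1P$ is a linearization of $\operatorname{rev}_1R$ at $0$. Throughout the paper, statements at $\infty$ refer to grade $1$.

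**Theorem 2.1** ([6, Theorem 4.4]). *Let $P$ be a linearization in $\Omega$ of a square rational matrix $R$. Then $P$ is regular if and only if $R$ is. In $\Omega$, the elementary divisors of $P$ are the zero elementary divisors of $R$, and those of $A$ are the pole elementary divisors of $R$.*

Two rational matrices $K,N$ of full row normal rank are *dual* if $KN^T=0$ and their numbers of rows add up to their common number of columns.

**Theorem 2.2** ([7, Theorem 3.2 and Remark 3.3]). *Consider a pencil*

$$
\mathcal L=\left[\begin{array}{c|cc}A&B&0\\\hline -C&M&K_2^T\\0&K_1&0\end{array}\right]
$$

*with $A$ regular, where $A$, $K_1$ or $K_2$ may be empty. For $i=1,2$, let $N_i$ be dual to $K_i$, and let both be defined and of full row rank in $\Omega$. Suppose that $[A\ \ BN_1^T]$ and $[A^T\ \ (N_2C)^T]$ have full row rank in $\Omega$. Then $\mathcal L$ is a linearization of $N_2(M+CA^{-1}B)N_1^T$ in $\Omega$ with state matrix $A$.*

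Such a pencil is called a *block full rank linearization*.

Let $\delta_\mu(R)$ be the sum of the pole partial multiplicities of $R$ at $\mu\in\mathbb C$. By the Smith–McMillan form, it is the largest order of $\mu$ as a pole of a minor of $R$, and it is zero if $\mu$ is not a pole. The next fact is classical [16].

**Lemma 2.3.** *Let $P$ be a linear polynomial system matrix with transfer function $R$. Then $\delta_\mu(R)\le\operatorname{ord}_\mu\det A$, with equality if and only if $P$ is minimal at $\mu$.*

*Proof.* Every minor of $R$, multiplied by $\det A$, is a minor of $P$. This gives the inequality. If $P$ is minimal at $\mu$, equality follows from Theorem 2.1.

Otherwise, a constant invertible transformation of the state rows or state columns makes one of these rows or columns of $P$ divisible by $\lambda-\mu$. Dividing it by $\lambda-\mu$ preserves the transfer function and lowers $\operatorname{ord}_\mu\det A$. Hence the original inequality was strict. ∎

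Let $\mathcal H$ be a linear space of linear maps $\mathcal X\to\mathcal Y$ between finite-dimensional spaces. Write $\operatorname{rk}\mathcal H$ for the largest rank of its elements. A *cover* of $\mathcal H$ is a pair of subspaces $\mathcal W\subseteq\mathcal X$, $\mathcal W'\subseteq\mathcal Y$ such that $H\mathcal W\subseteq\mathcal W'$ for all $H\in\mathcal H$. The *noncommutative rank* is

$$
\operatorname{ncrk}\mathcal H=\min\{\operatorname{codim}\mathcal W+\dim\mathcal W' : (\mathcal W,\mathcal W')\text{ is a cover}\}.
$$

Fortin and Reutenauer [9] proved that this is the rank over the free skew field, and that

$$
\operatorname{rk}\mathcal H\le\operatorname{ncrk}\mathcal H\le2\operatorname{rk}\mathcal H.\tag{1}
$$

A minimum cover can be computed with polynomially many arithmetic operations [12, Theorem 1.5]. The next lemma rests on the well-known submodularity of this minimization problem.

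**Lemma 2.4.** *Let $J$ and $J'$ be endomorphisms of $\mathcal X$ and $\mathcal Y$ such that $HJ=J'H$ for all $H\in\mathcal H$. Then some minimum cover satisfies $J\mathcal W\subseteq\mathcal W$ and $J'\mathcal W'\subseteq\mathcal W'$.*

*Proof.* Put $\mathcal H\mathcal W=\sum_{H\in\mathcal H}H\mathcal W$ and $\varphi(\mathcal W)=\operatorname{codim}\mathcal W+\dim\mathcal H\mathcal W$. The minimum of $\varphi$ is $\operatorname{ncrk}\mathcal H$. We have $\mathcal H(\mathcal W_1+\mathcal W_2)=\mathcal H\mathcal W_1+\mathcal H\mathcal W_2$ and $\mathcal H(\mathcal W_1\cap\mathcal W_2)\subseteq\mathcal H\mathcal W_1\cap\mathcal H\mathcal W_2$. Therefore

$$
\varphi(\mathcal W_1+\mathcal W_2)+\varphi(\mathcal W_1\cap\mathcal W_2)\le\varphi(\mathcal W_1)+\varphi(\mathcal W_2),
$$

so a sum of minimizers is a minimizer.

Let $\mathcal W_0$ be a minimizer, and choose $\alpha$ such that $J-\alpha I$ and $J'-\alpha I$ are invertible. Since $\mathcal H(J-\alpha I)^j\mathcal W_0=(J'-\alpha I)^j\mathcal H\mathcal W_0$, every $(J-\alpha I)^j\mathcal W_0$ is a minimizer. Take $\mathcal W=\sum_{j\ge0}(J-\alpha I)^j\mathcal W_0$ and $\mathcal W'=\mathcal H\mathcal W$. ∎

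From now on, $\mathcal R$ is a finite-dimensional $\mathbb C$-linear space of $n\times n$ rational matrices, and $\Pi\subset\mathbb C$ is the finite set of poles of its elements.

Fix $\mu\in\mathbb C$ and choose $\nu\ge1$ such that every $R\in\mathcal R$ has an expansion $R=\sum_{j\ge-\nu}R_j(\lambda-\mu)^j$. Put $R_j=0$ for $j<-\nu$. The block Hankel matrix

$$
H_\mu(R)=[R_{1-i-j}]_{i,j=1}^{\nu}
$$

represents the map

$$
\mathcal O_\mu^n/(\lambda-\mu)^\nu\mathcal O_\mu^n\longrightarrow(\lambda-\mu)^{-\nu}\mathcal O_\mu^n/\mathcal O_\mu^n,\qquad v\longmapsto Rv.\tag{2}
$$

The local Smith–McMillan form shows that its rank is $\delta_\mu(R)$. Put $H_\infty(R)=H_0(\operatorname{rev}_1R)$ and $\delta_\infty(R)=\delta_0(\operatorname{rev}_1R)$. With sums over $\mathbb C\cup\{\infty\}$, define

$$
\rho_\mu=\operatorname{ncrk}H_\mu(\mathcal R),\qquad \rho=\sum_\mu\rho_\mu,\qquad \delta(R)=\sum_\mu\delta_\mu(R).
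$$

The number $\rho_\mu$ does not depend on $\nu$. By (2), it is unchanged by a change of local parameter, or by multiplying $\mathcal R$ by a scalar unit of $\mathcal O_\mu$. A generic $R$ maximizes all the $\delta_\mu$ at once, so (1) gives

$$
\max_{R\in\mathcal R}\delta(R)\le\rho\le2\max_{R\in\mathcal R}\delta(R).\tag{3}
$$

Here and below, *generic* means belonging to a nonempty Zariski open set.

Finally, we recall the linear maps that preserve the determinant.

**Theorem 2.5.** *Let $\mathbb K$ be a field of characteristic zero, and let $0\ne u\in\mathbb K$. Let $S$ be a $\mathbb K$-linear map such that $\det S(Z)=u\det Z$ for all $Z$.*

*(a) If $S$ acts on $\mathbb K^{n\times n}$, then $S(Z)=UZV$ or $S(Z)=UZ^TV$ for some invertible $U,V\in\mathbb K^{n\times n}$.*

*(b) If $S$ acts on the symmetric $n\times n$ matrices, then $S(Z)=cUZU^T$ for some nonzero $c\in\mathbb K$ and invertible $U\in\mathbb K^{n\times n}$.*

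For $u=1$, part (a) is the theorem of Frobenius [10], proved for arbitrary fields in [18, Section 5.7.1], and part (b) is [1, Corollary 7.5]. For general $u$, part (a) follows by considering $S(I)^{-1}S$. In part (b), rescaling over the algebraic closure gives $S(Z)=\widehat UZ\widehat U^T$. The matrix $\widehat U$ is determined by $S$ up to sign. Hence the ratios of its entries are fixed by the Galois group and lie in $\mathbb K$, which gives the stated form.

## 3. Smallest templates for spaces of rational matrices

We begin with the definition of a template and the main result. The upper bound is proved in Subsection 3.1 and the lower bound in Subsection 3.2.

**Definition 3.1.** Let $\Omega\subseteq\mathbb C\setminus\Pi$ be infinite. A *template of size $N$ for $\mathcal R$ in $\Omega$* is a map $R\mapsto L_R(\lambda)$ from $\mathcal R$ to the $N\times N$ pencils such that:

- the entries of the two coefficients of $L_R$ are polynomial functions on $\mathcal R$;
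- for every regular $R\in\mathcal R$, the pencil $L_R$ is regular, and its elementary divisors in $\Omega$ are the zero elementary divisors of $R$ in $\Omega$.

By Theorem 2.1, the second condition holds whenever each $L_R$ is a linearization of $R$ in $\Omega$, with any state matrix. No block structure is imposed, and nothing is assumed about how the equivalence transformations depend on $R$.

**Theorem 3.2.** *Suppose that $\mathcal R$ contains all $n\times n$ pencils. For every infinite set $\Omega\subseteq\mathbb C\setminus\Pi$, the least size of a template for $\mathcal R$ in $\Omega$ is $n+\rho$.*

### 3.1. A block full rank template of size $n+\rho$

The construction does not require $\mathcal R$ to contain the pencils.

**Theorem 3.3.** *There is a family of pencils of size $n+\rho$,*

$$
\mathcal L_R=\left[\begin{array}{cc|c}A_2&M_{11}&M_{12}\\0&A_1&B_1\\\hline -C_2&M_{21}&M_{22}\end{array}\right],\qquad R\in\mathcal R,\tag{4}
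$$

*in which $A_1,A_2,B_1,C_2$ do not depend on $R$ and $M=[M_{ij}]$ depends linearly on $R$. It has the following properties.*

*(a) The leading $\rho\times\rho$ block $A$ has determinant $c\prod_{\mu\in\mathbb C}(\lambda-\mu)^{\rho_\mu}$ with $c\neq0$. With state matrix $A$, the transfer function of $\mathcal L_R$ is $R$.*

*(b) Up to block permutations, $\mathcal L_R$ is a block full rank linearization of $R$ in $\mathbb C\setminus\Pi$ with empty state matrix.*

*(c) With state matrix $A$, the pencil $\mathcal L_R$ is a linearization of $R$ at $\mu\in\mathbb C\cup\{\infty\}$ if and only if $\delta_\mu(R)=\rho_\mu$.*

*Proof.* Suppose first that the polynomial part $D_R$ of every $R\in\mathcal R$ is a pencil, so that $\rho_\infty=0$. Let $q=\prod_{\mu\in\Pi}(\lambda-\mu)^\nu$ be a common denominator for $\mathcal R$, and put

$$
\mathcal X=\mathbb C[\lambda]^n/q\,\mathbb C[\lambda]^n,\qquad \mathcal Y=q^{-1}\mathbb C[\lambda]^n/\mathbb C[\lambda]^n.
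$$

Let $H_R:\mathcal X\to\mathcal Y$ be multiplication by $R$, and let $J$ be multiplication by $\lambda$ on either space. Then $H_RJ=JH_R$. Let $\iota:\mathbb C^n\to\mathcal X$ send a constant vector to its class. Let $\gamma:\mathcal Y\to\mathbb C^n$ extract the coefficient of $\lambda^{-1}$ in the expansion at infinity. Then

$$
R(\lambda)=D_R(\lambda)+\sum_{j\ge0}\gamma H_RJ^j\iota\;\lambda^{-j-1}.\tag{5}
$$

Decompose $\mathcal X$ and $\mathcal Y$ into generalized eigenspaces of $J$. By the Chinese remainder theorem, $H_R$ becomes the direct sum of the maps (2) for $\mu\in\Pi$. Apply Lemma 2.4 to each summand, and let $(\mathcal W,\mathcal W')$ be the direct sum of the resulting covers. Both subspaces are $J$-invariant, and

$$
H_R\mathcal W\subseteq\mathcal W',\qquad \operatorname{codim}\mathcal W+\dim\mathcal W'=\rho.
$$

Choose a complement $\mathcal X_1$ of $\mathcal W$. Let $\omega$ and $\pi$ be the associated projections onto $\mathcal W$ and $\mathcal X_1$. Put $T_1=\pi J|_{\mathcal X_1}$ and $T_2=J|_{\mathcal W'}$. Since $T_1$ represents $J$ on $\mathcal X/\mathcal W$,

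$$
\det(\lambda I-T_1)\det(\lambda I-T_2)=\prod_{\mu\in\Pi}(\lambda-\mu)^{\rho_\mu}.\tag{6}
$$

Define an endomorphism $T_R$ of $\mathcal W'\oplus\mathcal X_1$, and maps $\Phi_R:\mathcal X\to\mathcal W'\oplus\mathcal X_1$ and $\Psi_R:\mathcal W'\oplus\mathcal X_1\to\mathcal Y$, by

$$
T_R=\begin{bmatrix}T_2&H_R\,\omega J\\0&T_1\end{bmatrix},\qquad
\Phi_R=\begin{bmatrix}H_R\,\omega\\ \pi\end{bmatrix},\qquad
\Psi_R(y,x)=y+H_Rx.
$$

Clearly $\Psi_R\Phi_R=H_R$. The invariance of $\mathcal W$ gives $J\omega=\omega J\omega$ and $\pi J\omega=0$. Hence

$$
T_R\Phi_R=\begin{bmatrix}H_R(J\omega+\omega J\pi)\\ \pi J\pi\end{bmatrix}
=\begin{bmatrix}H_R\,\omega J\\ \pi J\end{bmatrix}=\Phi_RJ.
$$

It follows that $H_RJ^j=\Psi_RT_R^j\Phi_R$ for all $j\ge 0$. By (5), the pencil

$$
\mathcal L_R=\begin{bmatrix}\lambda I-T_R&\Phi_R\,\iota\\-\gamma\Psi_R&D_R(\lambda)\end{bmatrix}
$$

has transfer function $R$. It has the form (4), with $A_i=\lambda I-T_i$, $B_1=\pi\iota$ and $C_2=\gamma|_{\mathcal W'}$. Together with (6), this proves (a) in the first case.

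In general, choose $\alpha\in\mathbb C\setminus\Pi$ and put $\widetilde R(z)=zR(\alpha+1/z)$. The polynomial part of every $\widetilde R$ is a pencil. The substitution $z=1/(\lambda-\alpha)$ sends $\mu$ to $1/(\mu-\alpha)$ and $\infty$ to $0$.

This substitution preserves the local noncommutative ranks. Indeed, at a finite $\mu\ne\alpha$ the factor $z$ is a unit. At $\infty$, with $t=1/\lambda$, we have $\widetilde R=(1-\alpha t)^{-1}\operatorname{rev}_1R(t)$. At $\mu=\alpha$ both ranks are zero.

Let $\widetilde{\mathcal L}_R(z)$ be the pencil just constructed for $\widetilde R$, and put

$$
\mathcal L_R(\lambda)=(\lambda-\alpha)\,\widetilde{\mathcal L}_R\bigl(1/(\lambda-\alpha)\bigr).
$$

This pencil has the form (4) and transfer function $R$. By (6), its state determinant is $\prod_{\mu\in\Pi}\bigl((\mu-\lambda)/(\mu-\alpha)\bigr)^{\rho_\mu}$. This proves (a).

For (b), take

$$
K_1=[A_1\ \ B_1],\quad K_2^T=\begin{bmatrix}A_2\\-C_2\end{bmatrix},\quad
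N_1^T=\begin{bmatrix}-A_1^{-1}B_1\\I_n\end{bmatrix},\quad N_2=[C_2A_2^{-1}\ \ I_n].
$$

The pairs $K_i,N_i$ are dual and have full row rank outside $\Pi$. Moreover,

$$
N_2MN_1^T=M_{22}+C_2A_2^{-1}M_{12}-M_{21}A_1^{-1}B_1-C_2A_2^{-1}M_{11}A_1^{-1}B_1
$$

is the transfer function of (4), which is $R$. Thus Theorem 2.2 applies.

Finally, (c) follows from (a) and Lemma 2.3 when $\mu$ is finite. At infinity, the same argument applies to $\operatorname{rev}_1\mathcal L_R$. Its transfer function is $\operatorname{rev}_1R$, and

$$
\operatorname{ord}_0\det\operatorname{rev}_1A=\rho-\deg\det A=\rho_\infty.\qquad∎
$$

### 3.2. The lower bound

We first show that the determinant of a template has a rigid form. We write $L_0$ and $L_I$ for the pencils assigned to $R=0$ and $R=I_n$.

**Lemma 3.4.** *Suppose that $\mathcal R$ contains all pencils, and let $L_R$ be a template of size $N$ for $\mathcal R$ in $\Omega$. Put $h=\det L_I$. Then $h\ne0$,*

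$$
\det L_R(\lambda)=h(\lambda)\det R(\lambda)\quad\text{for all }R\in\mathcal R,\tag{7}
$$

*and $\operatorname{nrank}L_0\le N-n$.*

*Proof.* Let $\lambda_0\in\Omega$. The linear map $R\mapsto R(\lambda_0)$ is onto $\mathbb C^{n\times n}$, so $\det R(\lambda_0)$ is an irreducible polynomial on $\mathcal R$. Different points $\lambda_0$ give different hypersurfaces, as $R=(\lambda-\lambda_0)I$ shows. The singular elements of $\mathcal R$ lie on all these hypersurfaces. They therefore form a closed set of codimension at least two.

Outside this set, the polynomials $\det L_R(\lambda_0)$ and $\det R(\lambda_0)$ have the same zeros. Hence they have the same irreducible factors. Evaluating at $R=I$ to find the constant, we obtain

$$
\det L_R(\lambda_0)=h(\lambda_0)\bigl(\det R(\lambda_0)\bigr)^{e(\lambda_0)},\qquad h(\lambda_0)\ne0,\quad e(\lambda_0)\ge1.
$$

The exponents are bounded by the degree of $\det L_R$ in $R$. Some value $e$ thus occurs for infinitely many $\lambda_0$, and so $\det L_R=h(\det R)^e$ identically. For $R=\operatorname{diag}(\lambda-\lambda_0,1,\dots,1)$, the point $\lambda_0$ must be a simple eigenvalue of $L_R$. Hence $e=1$.

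For $t\neq0$, the matrix $R=t(\lambda-\lambda_0)I$ has $n$ elementary divisors at $\lambda_0$, so $\operatorname{rank}L_R(\lambda_0)=N-n$. Letting $t\to0$ gives $\operatorname{rank}L_0(\lambda_0)\le N-n$. Since $\Omega$ is infinite, the last assertion follows. ∎

**Theorem 3.5.** *Under the hypotheses of Lemma 3.4,*

$$
\operatorname{ord}_\mu h\ge\rho_\mu\quad\text{for all }\mu\in\mathbb C,\qquad N-n-\deg h\ge\rho_\infty.
$$

The idea is that the derivative of the template at $R=0$ produces a two-sided common denominator for all of $\mathcal R$.

*Proof.* By Lemma 3.4 and the Smith form, there are unimodular matrices $E,F$ such that

$$
EL_0F=\operatorname{diag}(\Delta,0_{n\times n}),
$$

where $\Delta$ is polynomial of size $N-n$. Write $L_{tR}=L_0+tL'_R+O(t^2)$, and let $S(R)$ be the trailing $n\times n$ block of $EL'_RF$. Then $S(R)$ is linear in $R$ and polynomial in $\lambda$.

The last $n$ rows of $EL_{tR}F$ are divisible by $t$. Dividing them by $t$ and setting $t=0$ gives a block triangular matrix with diagonal blocks $\Delta$ and $S(R)$. Comparison with (7) yields

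$$
\det\Delta\,\det S(R)=\det(EF)\,h\det R.
$$

In particular, $\det\Delta\ne0$, and

$$
\det S(R)=u\det R,\qquad u=\det(EF)\,h/\det\Delta.\tag{8}
$$

Since $\Delta$ is polynomial, $\operatorname{ord}_\mu u\le\operatorname{ord}_\mu h$ for all $\mu\in\mathbb C$.

Write $R=X+\sum_jy_jR^{(j)}$, where $X$ is constant and the $R^{(j)}$ form a basis of a complement of the constant matrices in $\mathcal R$. Equation (8) holds for all complex values of $(X,y)$. It is therefore a polynomial identity in $(X,y)$ over the field $\mathbb K=\mathbb C(\lambda)$.

Over $\mathbb K$, make the invertible change of variables $(X,y)\mapsto(Z,y)$, where $Z=X+\sum_jy_jR^{(j)}$. Then $S=S_1(Z)+S_2(y)$ with $S_1,S_2$ linear over $\mathbb K$, and

$$
\det\bigl(S_1(Z)+S_2(y)\bigr)=u\det Z.
$$

Setting $y=0$ and applying Theorem 2.5(a), we obtain $S_1(Z)=UZV$ or $S_1(Z)=UZ^TV$, with $\det U\det V=u$. In particular, $S_1$ is bijective, and

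$$
\det\bigl(Z+S_1^{-1}S_2(y)\bigr)=\det Z\quad\text{for all }Z,y.
$$

For every nonzero matrix $Y$ there is a singular $Z$ such that $Z+Y$ is invertible. Hence $S_2=0$. In the transposed case, we replace $S(R)$ by $S(R)^T=V^TRU^T$ and rename the factors. In either case,

$$
URV\text{ is polynomial for all }R\in\mathcal R,\qquad \det U\det V=u.\tag{9}
$$

Fix $\mu\in\mathbb C$. Multiply $U$ and $V$ by reciprocal powers of $\lambda-\mu$, so that the least order at $\mu$ of an entry of $V$ is zero. This preserves (9). Taking $R=e_ie_j^T$ shows that the product of any entry of $U$ with any entry of $V$ is a polynomial. Thus both $U$ and $V$ have entries in $\mathcal O_\mu$.

By (9), every $R\in\mathcal R$ maps $V\mathcal O_\mu^n$ into $U^{-1}\mathcal O_\mu^n$. Let $\mathcal W$ be the image of $V\mathcal O_\mu^n$ in the domain of (2), and put

$$
\mathcal W'=\bigl(U^{-1}\mathcal O_\mu^n\cap(\lambda-\mu)^{-\nu}\mathcal O_\mu^n\bigr)/\mathcal O_\mu^n.
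$$

This is a cover of $H_\mu(\mathcal R)$. The local Smith forms of $V$ and $U$ give $\operatorname{codim}\mathcal W\le\operatorname{ord}_\mu\det V$ and $\dim\mathcal W'\le\operatorname{ord}_\mu\det U$. Therefore

$$
\rho_\mu\le\operatorname{ord}_\mu u\le\operatorname{ord}_\mu h.
$$

Finally, $\operatorname{rev}_1\mathcal R$ also contains all pencils, and $\operatorname{rev}_1R\mapsto\operatorname{rev}_1L_R$ is a template for it in $\{1/\lambda_0:0\ne\lambda_0\in\Omega\}$. The polynomial in (7) for this template is $\lambda^{N-n}h(1/\lambda)$. The inequality at $0$ then reads $N-n-\deg h\ge\rho_\infty$. ∎

*Proof of Theorem 3.2.* Theorem 3.3(b) gives a template of size $n+\rho$. Adding the inequalities of Theorem 3.5 gives $N\ge n+\rho$ for every template. ∎

**Remark 3.6.** We comment on three of the hypotheses.

1. Polynomial dependence includes every rational formula that is defined at all regular $R$. Indeed, a rational function on $\mathcal R$ that is defined outside a set of codimension at least two is a polynomial.

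2. Partial multiplicities matter. Let $h_0=\prod_{\mu\in\Pi}(\lambda-\mu)^{\operatorname{rk}H_\mu(\mathcal R)}$. The scalar polynomial $h_0\det R$ has a companion pencil of size $n+\max_R\delta(R)$. Outside $\Pi$, this pencil has the right eigenvalues and algebraic multiplicities, but it loses the geometric multiplicities.

3. The lower bound does not extend as it stands to rectangular matrices. The columns $[p_1/\lambda,\ p_2/(\lambda-1)]^T$ with $\deg p_i\le2$ form a space with $\rho=2$. The first companion form of $[p_1,\ p_2]^T$ adds only one row and one column.

### 3.3. Spurious eigenvalues at the poles

Let $R$ be regular. The *excess* of $L_R$ at $\mu\in\mathbb C$ is the algebraic multiplicity of $\mu$ as an eigenvalue of $L_R$, minus the sum of the zero partial multiplicities of $R$ at $\mu$. The excess at $\infty$ is defined by applying $\operatorname{rev}_1$ to both matrices. A positive excess means that $L_R$ has spurious eigenvalues at $\mu$.

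**Theorem 3.7.** *Suppose that $\mathcal R$ contains all pencils, and let $\mu\in\mathbb C\cup\{\infty\}$. For every template and every regular $R\in\mathcal R$, the excess at $\mu$ is at least $\rho_\mu-\delta_\mu(R)$. Equality holds for the template (4). Moreover, the following are equivalent:*

*(a) some template is a linearization at $\mu$ of some regular $R\in\mathcal R$;*

*(b) $\operatorname{rk}H_\mu(\mathcal R)=\operatorname{ncrk}H_\mu(\mathcal R)$;*

*(c) the template (4) is a linearization at $\mu$ of a generic $R\in\mathcal R$.*

*Proof.* Let $\mu$ be finite. The order $\operatorname{ord}_\mu\det R$ is the sum of the zero partial multiplicities minus $\delta_\mu(R)$. By (7), the excess is therefore $\operatorname{ord}_\mu h-\delta_\mu(R)$. At infinity, it is $N-n-\deg h-\delta_\infty(R)$. Theorem 3.5 gives the inequality. For (4) we have $h=\det A$, so Theorem 3.3(a) gives equality.

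If (a) holds for $R$, the excess is zero by Theorem 2.1. Hence $\delta_\mu(R)=\rho_\mu$, which gives (b). If (b) holds, then $\delta_\mu(R)=\rho_\mu$ for generic $R$, and (c) follows from Theorem 3.3(c). Finally, a generic $R$ is regular, so (c) implies (a). ∎

The proof also shows that if any template linearizes a particular regular $R$ at $\mu$, then (4) linearizes the same $R$ at $\mu$. Enlarging the pencil therefore never helps at a pole.

### 3.4. Symmetric templates

Given the principal parts of a basis of $\mathcal R$, the number $\rho$ can be computed with polynomially many exact arithmetic operations by [12]. The corresponding problem for symmetric pencils is NP-hard.

Let $\mathcal G$ be a simple graph on $\{1,\dots,n\}$, and let $\tau$ be the least size of a vertex cover of $\mathcal G$. Let $\mathcal S_{\mathcal G}$ consist of the matrices $D(\lambda)+C/\lambda$, where $D$ is a symmetric pencil and $C$ is a constant symmetric matrix supported on the edges of $\mathcal G$. A template is *symmetric* if $L_R=L_R^T$ for all $R$.

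**Theorem 3.8.** *If $2\tau\le n$, the least size of a symmetric template for $\mathcal S_{\mathcal G}$ in any infinite set $\Omega\subseteq\mathbb C\setminus\{0\}$ is $n+2\tau$. Consequently, computing this least size is NP-hard.*

*Proof.* Let $Y$ consist of the columns of $I_n$ indexed by a minimum vertex cover, and put $B=(I-\tfrac12YY^T)CY$. Since $(I-YY^T)C(I-YY^T)=0$, we have $C=YB^T+BY^T$. Hence

$$
\begin{bmatrix}0&-\lambda I_\tau&Y^T\\-\lambda I_\tau&0&B^T\\Y&B&D(\lambda)\end{bmatrix}
$$

has transfer function $D+C/\lambda$. Its state matrix is invertible for $\lambda\neq0$, so it is a symmetric template of size $n+2\tau$.

Conversely, let $L_R$ be a symmetric template of size $N$. The proof of Lemma 3.4 applies, because the determinant of a generic symmetric matrix is irreducible and all the test matrices used there are symmetric pencils.

In the proof of Theorem 3.5 we may take $E=F^T$, since the last $n$ columns of $F$ are null vectors of the symmetric pencil $L_0$. Then $S(R)$ is symmetric and satisfies (8). We repeat the change of variables with $X$ and $Z$ symmetric, and use Theorem 2.5(b). The argument for $S_2=0$ remains valid, because a symmetric matrix can be diagonalized by congruence. We conclude that $cURU^T$ is polynomial for all $R\in\mathcal S_{\mathcal G}$, and that

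$$
\operatorname{ord}_0h\ge n\operatorname{ord}_0c+2\operatorname{ord}_0\det U.
$$

Rescale $U$ and $c$ so that $\operatorname{ord}_0c\in\{0,1\}$. Taking $R=e_je_j^T$ shows that every $cU_{ij}^2$ is a polynomial. Thus $U$ is defined at $0$.

If $\operatorname{ord}_0c=1$, then $\operatorname{ord}_0h\ge n\ge2\tau$. If $\operatorname{ord}_0c=0$, let $v_1,\dots,v_n$ be the columns of $U(0)$. For each edge $\{i,j\}$, the choice $R=(e_ie_j^T+e_je_i^T)/\lambda$ gives $v_iv_j^T+v_jv_i^T=0$. Hence $v_i=0$ or $v_j=0$. The zero columns of $U(0)$ therefore form a vertex cover, and $\operatorname{ord}_0\det U\ge\tau$.

In both cases $\deg h\ge2\tau$. Taking $R=\lambda I$ in (7) gives $N\ge n+\deg h\ge n+2\tau$.

Computing $\tau$ is NP-hard [13]. Adding isolated vertices enforces $2\tau\le n$ without changing $\tau$, which proves the last assertion. ∎

## 4. Smallest templates for AAA approximations of NLEPs

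The rational approximations in [14] have the form

$$
R(\lambda)=Q(\lambda)+\sum_{i=1}^s(C_i-\lambda D_i)\,r_i(\lambda).\tag{10}
$$

Here $Q$ is an $n\times n$ matrix polynomial of degree at most $k$, with $k\ge1$, and

$$
r_i(\lambda)=\sum_{j=1}^{\ell_i}\frac{a_{ij}}{\lambda-z_{ij}}\bigg/\sum_{j=1}^{\ell_i}\frac{w_{ij}}{\lambda-z_{ij}}=\frac{p_i(\lambda)}{q_i(\lambda)}.
$$

For each $i$, the support points $z_{ij}$ are distinct and the weights $w_{ij}$ are nonzero. The number $a_{ij}/w_{ij}$ is the value of the $i$th nonlinear function at $z_{ij}$. The polynomials $p_i$ and $q_i$ are the two sums multiplied by $\prod_j(\lambda-z_{ij})$.

Fix $C_i$, $D_i$, the support points and the weights. Let $\mathcal R_{\rm AAA}$ be the space of all matrices (10) obtained by varying $Q$ and the vectors $a_i=(a_{ij})_j$. It contains all pencils. A template for $\mathcal R_{\rm AAA}$ may use any preprocessing of the fixed quantities. We assume that

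$$
\text{each }q_i\text{ has }\ell_i-1\text{ distinct roots}.\tag{11}
$$

This holds for generic weights, because the map from the weights to $q_i$ is a linear bijection onto the polynomials of degree at most $\ell_i-1$. For $\mu\in\mathbb C$, put

$$
\mathcal C_\mu=\operatorname{span}\{C_i-\mu D_i: q_i(\mu)=0\}.
$$

**Theorem 4.1.** *Assume (11).*

*(a) The least size of a template for $\mathcal R_{\rm AAA}$ is $kn+\sum_{\mu\in\mathbb C}\operatorname{ncrk}\mathcal C_\mu$.*

*(b) If $\operatorname{rk}\mathcal C_\mu=\operatorname{ncrk}\mathcal C_\mu$ for all $\mu$, then for generic data the template (4) is a linearization in $\mathbb C$ and at $\infty$ of grade $1$. Otherwise, no template is a linearization in $\mathbb C$ of any regular $R\in\mathcal R_{\rm AAA}$.*

*(c) The equalities in (b) hold if no three of the $q_i$ have a common root, and in particular if $s\le2$. They also hold if all $D_i=0$ and all $C_i$ are Hermitian positive semidefinite.*

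*Proof.* By (11), each $r_i$ is proper and has only simple poles. At a finite $\mu$ we may take $\nu=1$, and then

$$
H_\mu(R)=\sum_{i:\,q_i(\mu)=0}\frac{p_i(\mu)}{q_i'(\mu)}\,(C_i-\mu D_i).\tag{12}
$$

The $p_i$ range independently over all polynomials of degree at most $\ell_i-1$. Hence $H_\mu(\mathcal R_{\rm AAA})=\mathcal C_\mu$.

Only $Q$ contributes to $H_\infty(R)$. This matrix is zero if $k=1$. For $k\ge2$, it can be taken of size $(k-1)n$, and it is block anti-triangular with the coefficient of $\lambda^k$ on its antidiagonal. Thus both the rank and the noncommutative rank at infinity equal $(k-1)n$. Parts (a) and (b) now follow from Theorems 3.2 and 3.7.

For (c), recall that a space spanned by two matrices has equal rank and noncommutative rank. Indeed, put the corresponding pencil in Kronecker form. Select the rows of its regular and right singular blocks, and the columns of its left singular blocks. These lines contain all nonzero entries, so they define a cover, and their number is the normal rank.

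In the semidefinite case, let $\mathcal W$ be the common kernel of the $C_i$ with $q_i(\mu)=0$. It is also the kernel of their sum. The cover $(\mathcal W,0)$ therefore gives $\operatorname{ncrk}\mathcal C_\mu\le\operatorname{rk}\mathcal C_\mu$. ∎

In the *set-valued* AAA algorithm of [14], all the $r_i$ share the same $\ell\ge2$ support points and weights. They then have a common denominator $q$.

**Example 4.2.** Consider the set-valued case under (11), with $n=s=3$ and $D_i=0$. Let $C_1,C_2,C_3$ be a basis of the skew-symmetric matrices. This space has rank $2$ and noncommutative rank $3$ [2, Example 1.1]. By Theorem 3.7, every template has a spurious eigenvalue at each root of $q$, for every regular $R$.

More generally, let the $C_i$ represent the maps $x\mapsto e_i\wedge x$ from $\bigwedge^m\mathbb C^{2m+1}$ to $\bigwedge^{m+1}\mathbb C^{2m+1}$. Derksen and Makam [2, Theorem 1.15] proved that their span satisfies $\operatorname{ncrk}/\operatorname{rk}=(2m+1)/(m+1)$. For $k=1$, this is also the ratio $\rho/\max_R\delta(R)$. Thus the factor $2$ in (3) cannot be improved, even for AAA approximations.

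### 4.1. Two-sided trimming

For the set-valued case we now give an explicit template that does not require the roots of $q$.

Let $\mathcal C=\operatorname{span}\{C_i,D_i:1\le i\le s\}$ and $\kappa=\operatorname{ncrk}\mathcal C$. Take a minimum cover $(\mathcal W,\mathcal W')$ of $\mathcal C$. Let the columns of $Z\in\mathbb C^{n\times\kappa_1}$ and $Y\in\mathbb C^{n\times\kappa_2}$ be orthonormal bases of $\mathcal W^\perp$ and $\mathcal W'$, so that $\kappa_1+\kappa_2=\kappa$. Then

$$
C_i-\lambda D_i=G_i(\lambda)Z^*+Y\widehat G_i(\lambda),
$$

where $G_i=(C_i-\lambda D_i)Z$ and $\widehat G_i=Y^*(C_i-\lambda D_i)(I-ZZ^*)$. The trimming in [14] uses only factorizations of the first type, one for each $i$.

Let $w$ be the vector of weights. Let $K(\lambda)$ be the $(\ell-1)\times\ell$ pencil whose $j$th row is $(\lambda-z_j)e_j^T-(\lambda-z_{j+1})e_{j+1}^T$. By [14, Proposition 2.1],

$$
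r_i(\lambda)=a_i^T\begin{bmatrix}w^T\\K(\lambda)\end{bmatrix}^{-1}e_1.
$$

The determinant of the matrix being inverted is a nonzero constant multiple of $q$ [7, Lemma 4.3]. Choose an invertible constant $T$ with $w^TT=e_1^T$, and write

$$
K(\lambda)T=[-\beta(\lambda)\ \ \Gamma(\lambda)],\qquad a_i^TT=[\alpha_i\ \ c_i^T],
$$

where $\Gamma$ is square. Then $r_i=\alpha_i+c_i^T\Gamma^{-1}\beta$, and $\det\Gamma$ is a nonzero constant multiple of $q$.

As in a CORK pencil, let $f=[f_0,\dots,f_{k-1}]^T$ list a basis of the polynomials of degree less than $k$, with $f_0=1$. Let $K_f$ be a $(k-1)\times k$ pencil of full row rank in $\mathbb C$ such that $K_ff=0$. Choose a pencil $M$, depending linearly on the data, such that

$$
M(\lambda)(f\otimes I_n)=Q+\sum_i\alpha_i(C_i-\lambda D_i).
$$

Finally, put

$$
A=\begin{bmatrix}\Gamma\otimes I_{\kappa_1}&0\\0&\Gamma^T\otimes I_{\kappa_2}\end{bmatrix},\quad
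B=\begin{bmatrix}\beta\otimes Z^*\\ \sum_ic_i\otimes\widehat G_i\end{bmatrix},\quad
C=\begin{bmatrix}\sum_ic_i^T\otimes G_i&\ \beta^T\otimes Y\end{bmatrix}.
$$

If different data represent the same $R$, we fix a linear choice of data for each $R$.

**Theorem 4.3.** *In the set-valued case, assume (11). The pencil*

$$
\widehat{\mathcal L}_R=\left[\begin{array}{c|c}A&[B\ \ 0]\\\hline-C&M\\0&K_f\otimes I_n\end{array}\right]
$$

*has size $kn+(\ell-1)\kappa$. With state matrix $A$, it is a block full rank linearization of $R$ outside the roots of $q$. With the same state matrix, it is a linearization at a root $\mu$ of $q$ if and only if*

$$
\operatorname{rank}\sum_{i=1}^sp_i(\mu)(C_i-\mu D_i)=\kappa.\tag{13}
$$

*If all $D_i=0$, no template for $\mathcal R_{\rm AAA}$ is smaller.*

*Proof.* We have

$$
CA^{-1}B=\sum_i(c_i^T\Gamma^{-1}\beta)(G_iZ^*+Y\widehat G_i)=\sum_i(r_i-\alpha_i)(C_i-\lambda D_i).
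$$

Apply Theorem 2.2 with $K_1=K_f\otimes I_n$, $N_1=f^T\otimes I_n$, $K_2$ empty and $N_2=I_n$. Since $f_0=1$, we have $[B\ \ 0]N_1^T=B$. Thus the rational matrix in that theorem is $R$.

The rank hypothesis of Theorem 2.2 says that $\left[\begin{smallmatrix}A&B\\-C&0\end{smallmatrix}\right]$ is minimal. The transfer function of this system matrix differs from $R$ by a polynomial, and $\det A$ is a nonzero constant multiple of $q^\kappa$. The hypothesis therefore holds outside the roots of $q$.

At a root $\mu$, Lemma 2.3 shows that it holds exactly when $\delta_\mu(R)=\kappa$. By (12), this is (13). Conversely, if $\widehat{\mathcal L}_R$ is a linearization at $\mu$ with state matrix $A$, then Theorem 2.1 gives $\delta_\mu(R)=\kappa$.

If all $D_i=0$, then $\mathcal C_\mu=\mathcal C$ at each of the $\ell-1$ roots of $q$. Theorem 4.1(a) gives the last assertion. ∎

In the set-valued case, the pencils of [14] have sizes $(k+\ell)n$ and $kn+\ell\sum_ik_i$, where $k_i$ is the rank of $\left[\begin{smallmatrix}C_i\\D_i\end{smallmatrix}\right]$. The common kernel of the coefficients gives a cover, so $\kappa\le\min\{n,\sum_ik_i\}$. Hence $\widehat{\mathcal L}_R$ is never larger than either pencil, and it can be much smaller.

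**Example 4.4.** Let $D_i=0$ and $C_i=e_1e_{i+1}^T+e_{i+1}e_1^T$ for $i=1,\dots,n-1$. These matrices couple one unknown to all the others. They have no common left or right null vector, so a joint compression from one side saves nothing. However, $(e_1^\perp,\operatorname{span}\{e_1\})$ is a cover, and $\kappa=2$. The two pencils of [14] have sizes $kn+\ell n$ and $kn+2\ell(n-1)$. The least size, attained by $\widehat{\mathcal L}_R$, is $kn+2(\ell-1)$.

## 5. Conclusions

For one rational matrix, the order of a minimal realization is a sum of ranks of Hankel matrices. For a finite-dimensional space of square rational matrices that contains all pencils, we have shown that the least size of a template is governed by the noncommutative ranks of the corresponding Hankel spaces. The difference between the two ranks counts the spurious eigenvalues that no template can avoid. A single block full rank template minimizes both the size and the excess at every point.

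For AAA approximations with generic weights, these results give the exact limit of trimming and decide when a template can recover the poles. All the results concern exact arithmetic. The numerical stability of the new pencils has not been studied here.
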